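# The Price of Choosing a Density for Compliers: Optimal Kullback–Leibler Aggregation with Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based estimation of the outcome density among compliers requires a choice among candidate densities. We ask how well this choice can be made from $n$ observations with a binary instrument. With directly observed outcomes, one can match the best of $M$ arbitrary candidates in Kullback–Leibler (KL) divergence up to $\ell=(\log M)/n$. With an instrument, some observations carry negative weights, and the classical rules break down. We determine the optimal excess risk. It is governed by the overlap between complier and non-complier outcomes, and it ranges from $\ell$ to $\sqrt\ell$. When the instrument propensity is known, one estimator attains all of these rates, with no restriction on the candidates or on the non-compliers. In the slowest regime we find the exact minimax constant and show that a double/debiased machine learning version retains it. We also find the price of defiers, and we prove that no other smooth, strictly convex $f$-divergence admits such a guarantee.

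## 1 Introduction

An instrument identifies the distribution of a potential outcome among *compliers*, the units whose treatment follows their assignment [1, 11, 12]. The identification is by subtraction. Treated units in the encouraged arm are compliers or always-takers, and treated units in the other arm are always-takers. The complier distribution is what remains when the second group is subtracted from the first.

Jung, Tian and Bareinboim [13] estimate the density of this distribution, which they call the local treatment effect (LTE) density. Their model-based method projects it onto a family of densities, with KL divergence as the main example. They observe that performance depends on the family, and they suggest choosing it by validation. This leads to our question: **how close can one get to the best of $M$ candidate LTE densities?**

Validation does not answer it. Suppose that two Gaussian candidates have different variances and that the always-takers have outcomes far in the tails. Each always-taker adds a huge log-likelihood ratio to the validation criterion, with a sign set by the instrument. These terms cancel in expectation, but their sampling noise can decide the comparison. The choice is then made by units outside the target population.

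Our goal is to find the best guarantee available to any method. Write $\ell=(\log M)/n$, and let $\kappa$ be the share of compliers. We show that the minimax excess KL risk has order

$$\frac1\kappa\inf_{0<h\le1}\Big\{\frac{\ell}{h}+H(h)\Big\},$$

where $H$ measures the non-complier mass at outcomes that are rare among compliers. Suppose further that non-compliers have weighted mass $\sigma_0^2>0$ outside the complier support. Then, as $M\to\infty$ and $\ell\to0$, the minimax excess risk equals

$$(c_*+o(1))\,\frac{\sigma_0}{\kappa}\sqrt{\frac{2\log M}{n}},\qquad c_*\equiv\max_{s>0}\frac{\log(1+s^2)}{s}=0.8047\ldots$$

Our estimator is a Bayes-type update that accepts negative observations. It clips each log-likelihood ratio from below, at a level fixed by a normalization equation, and never from above.

### 1.1 Related work

**Causal density estimation.** Cross-validation for counterfactual densities goes back to [19]. Kennedy, Balakrishnan and Wasserman [14] study projections, model selection and linear aggregation under ignorability. Oracle inequalities for debiased risk minimization are given in [9, 16], under boundedness or curvature conditions on the loss. Such conditions fail for the log loss with arbitrary candidates. We are not aware of a KL oracle inequality for arbitrary candidate complier densities.

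**KL aggregation.** For direct samples, the progressive mixture rule attains excess risk $\ell$ [2, 4, 22]. See [7] for recent high-probability bounds with arbitrary candidates. We borrow the averaging step of that rule. The rest of its analysis requires nonnegative weights.

**Log loss with noisy labels.** The closest result is that of Wu, Wang, Grama and Szpankowski [21]. For finitely many labels, a randomized-response channel and a correct model, they find the rate $\sqrt\ell$ up to logarithmic factors. See also [18], which clips likelihoods. In our setting the contaminating distribution is unknown and arbitrary, and the model may be wrong. We obtain rates without logarithmic loss at every degree of overlap, together with the exact constant.

**Techniques.** Clipped likelihood ratios go back to Huber [10]. Soft-Bayes [17] also limits the weight that a candidate can lose in one step. Our adaptive learning rate is a variant of AdaHedge [8], and our sharp lower bound uses the strong-converse argument of channel coding [20]. Theorem 4 hides oscillations from the sample, as is done for total variation in [3, 5].

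## 2 LTE Aggregation – Problem setup

For a signed measure $m$, we write $m[f]=\int f\,dm$. Its positive part is $m_+$, and the total mass of $|m|$ is $\|m\|_1$. We identify a density with its measure. The $L_2(P)$ norm is $\|\cdot\|$.

**IV setting.** We observe $n$ independent copies of $(W,Z,X,Y)$: covariates, a binary instrument, a binary treatment $X=X_Z$, and an outcome $Y=Y_X\in\mathbb R^d$. The instrument is independent of $(X_0,X_1,Y_0,Y_1)$ given $W$. The complier event is $C=\{X_0=0,X_1=1\}$, and $\kappa\equiv P(C)>0$. The target $\psi$ is the Lebesgue density of $Y_1$ given $C$. The results apply to $Y_0$ after replacing $(Z,X)$ by $(1-Z,1-X)$.

The nuisances are $\pi_z(w)\equiv P(Z=z\mid w)$ and the sub-probability measures $\theta_z(\cdot\mid w)\equiv P(Y\in\cdot\,,X=1\mid z,w)$.

**Assumption 1 (Monotonicity).** $X_1\ge X_0$.

**Assumption 2 (Positivity).** $\pi_z(w)\ge\underline\pi>0$ for all $z,w$.

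The letter $K$ denotes constants that depend only on $\underline\pi$. Define the weight $\omega\equiv X(2Z-1)/\pi_Z(W)$ and the measures

$$A\equiv\mathbb E\Big[\frac{\theta_0(\cdot\mid W)}{\pi_0(W)\pi_1(W)}\Big],\qquad S[f]\equiv\mathbb E[\omega^2f(Y)]=\mathbb E\sum_z\frac{\theta_z[f]}{\pi_z}.$$

Thus $A$ is the weighted outcome distribution of the always-takers. Under Assumption 1, $\theta_1-\theta_0=P(Y_1\in\cdot\,,C\mid W)$. Hence, for bounded $f$,

$$\mathbb E[\omega f(Y)]=\kappa\psi[f],\qquad A+\kappa\psi\le S\le A+\kappa\psi/\underline\pi.\tag{1}$$

**Excess risk.** Let $g_1,\dots,g_M$ be arbitrary finite-valued densities, with $M\ge2$. They may be models fitted on a separate sample. For a density estimator $\hat\psi$, define

$$\mathcal E(\hat\psi)\equiv\mathbb E\,\mathrm{KL}(\psi,\hat\psi)-\min_j\mathrm{KL}(\psi,g_j).$$

We consider only models in which the minimum is finite.

**Definition 1 (Overlap profile).** For $h\ge0$, let $H(h)\equiv\|(hA-\kappa\psi)_+\|_1$. With $\ell=(\log M)/n$, put

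$$r\equiv\inf_{0<h\le1}\{\ell/h+H(h)\},\qquad \sigma^2\equiv\|A\|_1,\qquad\sigma_0^2\equiv\lim_{h\downarrow0}H(h)/h.$$

The function $H$ is continuous, and $H(h)/h$ is nondecreasing and at most $\sigma^2$. The number $\sigma^2$ depends only on the law of $(W,Z,X)$. If $A$ has a density, then $\sigma_0^2=A\{\psi=0\}$.

## 3 Clipping-based approach

In this section the propensity is known, as in a randomized encouragement design.

Let $\lambda$ be a probability vector with positive entries, and write $\langle v\rangle=\sum_j\lambda_jv_j$. Define $\rho_j(y)\equiv g_j(y)/\langle g(y)\rangle$, with $\rho_j(y)=1$ where all candidates vanish. Then $\langle\rho(y)\rangle=1$. Fix $a\in(0,1/4]$. The *clipped score* is

$$\phi_j(y)\equiv\max\{\log\rho_j(y),-\tau(y)\},\tag{2}$$

where $\tau(y)\ge0$ is the smallest number for which $\langle e^{a\phi(y)}\rangle=1$. Put $V(y)\equiv-2\langle\phi(y)\rangle/a$.

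**Lemma 1 (Clipped score).** *At every $y$, the level $\tau$ exists and is at most $4/3$. Moreover:*

1. $0\le V\le c_*^2+3a$.
2. $\langle e^{\beta\phi}\rangle-1\le\frac V2\{\beta^2(1-a)^{-2}-a\beta\}$ *whenever* $|\beta|\le a$.
3. $\langle\phi^2\rangle\le V/(1-a)$ *and* $\langle e^{|\phi|}\rangle\le5$.

Clipping only raises the score, so the clipped score still controls the KL risk. Item 2 bounds the cost of a negative observation. It also shows that a positive observation earns a credit, which pays for negative observations at the same outcome. This is how overlap enters.

We propose the following estimator, named 'ALTE' (aggregated estimator for LTE).

**Definition 2 (ALTE estimator).** For $i=1,\dots,n$, given a learning rate $\eta_i$, set

$$\lambda_{i,j}\propto\exp(\eta_iG_{i-1,j}),\qquad G_{i,j}\equiv G_{i-1,j}+\omega_i\phi_{i,j}(Y_i),\qquad G_{0,j}\equiv0,$$

where $\phi_i$ is the score (2) for the weights $\lambda_i$. The output is

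$$\hat\psi\equiv\frac1n\sum_{i=1}^n\sum_{j=1}^M\lambda_{i,j}\,g_j.\tag{3}$$

The *fixed-rate* version uses $\eta_i=\eta$. The *adaptive* version uses $a=1/4$ and

$$\frac1{\eta_i}\equiv\max\Big\{\frac{16}{\underline\pi},\ \max_{0\le k<i}\frac{D_k}{\log M}\Big\},\qquad D_k\equiv\sum_{i\le k}\frac1{\eta_i}\log\sum_j\lambda_{i,j}e^{\eta_i\omega_i\phi_{i,j}(Y_i)}.$$

The output is always a density. Computing the weights requires only the values $g_j(Y_i)$, and no estimate of $\kappa$.

### 3.1 Convergence rates

Define $N(\eta,a)\equiv\frac a8(c_*^2+8a)\,H(4\eta/a)$.

**Theorem 1 (Oracle inequality).** *If $0<\eta\le a\underline\pi/4$, the fixed-rate ALTE satisfies*

$$\kappa\,\mathcal E(\hat\psi)\le\ell/\eta+N(\eta,a).$$

**Corollary 1 (Worst-case bound).** *With $1/\eta=c_*\sigma/\sqrt{2\ell}+16/\underline\pi$ and $a=4\eta/\underline\pi$,*

$$\mathcal E(\hat\psi)\le c_*\frac\sigma\kappa\sqrt{\frac{2\log M}{n}}+\frac{66\log M}{\underline\pi\,\kappa\,n}.$$

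Faster rates are possible when outcomes overlap. The adaptive version finds them without knowing $H$.

**Theorem 2 (Adaptation to overlap).** *The adaptive ALTE satisfies $\mathcal E(\hat\psi)\le128\,r/(\underline\pi\kappa)$.*

### 3.2 Optimality

Fix a model $P$. Let $\mathcal P$ contain the models that satisfy Assumption 1 and have the same propensity function as $P$, complier share at least $\kappa$, and profile at most $H$. Define

$$\mathcal E^*_{n,M}\equiv\sup_{g_1,\dots,g_M}\ \inf_{\hat\psi}\ \sup_{\mathcal P}\ \mathcal E(\hat\psi),$$

where the infimum is over all density estimators.

**Theorem 3 (Minimax excess risk).** *Suppose that $A$ has a Lebesgue density.*

1. *For all $n$ and $M\ge2$ with $r\le\kappa$,*
$$\frac{\underline\pi^2}{2000}\cdot\frac r\kappa\le\mathcal E^*_{n,M}\le\frac{128}{\underline\pi}\cdot\frac r\kappa.$$
2. *If $M\to\infty$ and $\ell\to0$, then $\mathcal E^*_{n,M}/\sqrt{2\ell}\to c_*\sigma_0/\kappa$.*

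*Both lower bounds hold even when $\psi$ is known to be one of the candidates.*

The framework of [13] allows other divergences $D_f(p,q)=\int q\,f(p/q)$. The next result shows that our question has a positive answer only for KL.

**Theorem 4 (Only KL can be aggregated).** *Let $f\in C^2(0,\infty)$ satisfy $f(1)=0$ and $f''>0$. Suppose that $D_f$ is not a multiple of $\mathrm{KL}$. Then there are densities $g_1,g_2$ on $[0,1]$ and $c>0$ such that, for every $n$ and every estimator,*

$$\sup_\psi\Big\{\mathbb E D_f(\psi,\hat\psi)-\min_{j}D_f(\psi,g_j)\Big\}\ge c.$$

*This holds even with $n$ direct draws from $\psi$, and with $\psi$ bounded above and away from zero.*

## 4 DML-based approach

We now estimate the nuisances, following the double/debiased machine learning (DML) method [6]. We also drop Assumption 1 and allow a share $\kappa_D$ of defiers. The target remains the complier density, and $A$ and $H$ are defined by the same formulas.

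Let $\hat\pi_1=1-\hat\pi_0\in[\underline\pi,1-\underline\pi]$ and sub-probability kernels $\hat\theta_z$ be fitted on an independent sample, on which we condition. Each observation defines two measures:

$$\nu\equiv\frac{2Z-1}{\hat\pi_Z}\{X\delta_Y-\hat\theta_Z\}+\hat\theta_1-\hat\theta_0,\qquad\mu\equiv\tfrac13\{X\delta_Y+\hat\theta_0+\hat\theta_1\}.$$

Here $\delta_Y$ is the point mass at $Y$, and $\nu[f]$ is the score $\mathcal V_{YX}[f]$ of [13].

The clipped score is not uniformly bounded above, so a small bias in $\nu$ could harm a good candidate. We offset this with a small reward for large likelihood ratios.

**Definition 3 (DML-ALTE estimator).** Fix $\epsilon\in(0,1]$. Start from uniform weights, update

$$\lambda_{i+1,j}\propto\lambda_{i,j}\exp\big(\eta\,\nu_i[\phi_{i,j}]\big)\big(1+\eta\epsilon\,\mu_i[\rho_{i,j}^{1-a}]\big),$$

and output (3).

Let $e_z(W)\equiv\|\hat\theta_z(\cdot\mid W)-\theta_z(\cdot\mid W)\|_1$, and define

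$$R_1\equiv\|\hat\pi_1-\pi_1\|+\sum_z\|e_z\|,\qquad R_2\equiv\underline\pi^{-1}\|\hat\pi_1-\pi_1\|\sum_z\|e_z\|.$$

Neither quantity involves the candidates, and $R_1\le5$.

**Theorem 5 (Oracle inequality with estimated nuisances).** *If $0<\eta\le a\underline\pi/4$, then*

$$\kappa\,\mathcal E(\hat\psi)\le\frac\ell\eta+N(\eta,a)+K\eta(\eta+R_1)+2\epsilon+\frac{R_2+\kappa_D}{1-a}\log\frac K\epsilon.$$

**Corollary 2 (Debiasedness).** *Let $\kappa_D=0$ and $\ell\to0$. Take $\eta=k\sqrt\ell$ for a fixed $k>0$, $a=\sqrt\eta$ and $\epsilon=\ell$.*

1. *If $R_2\log(1/\ell)=O(\sqrt\ell)$, then $\mathcal E(\hat\psi)=O(\sqrt\ell)$.*
2. *If $R_2\log(1/\ell)=o(\sqrt\ell)$, $R_1\to0$, $\sigma_0>0$ and $k=\sqrt2/(c_*\sigma_0)$, then $\mathcal E(\hat\psi)\le(c_*+o(1))\,\sigma_0\sqrt{2\ell}/\kappa$.*

**Corollary 3 (Price of defiers).** *Let $0<\kappa_D\le1/4$ and $\kappa_D\le\kappa\le1/2$.*

1. *Take $\hat\pi=\pi$, $\eta=\sqrt\ell$, $a=\sqrt\eta$ and $\epsilon=\kappa_D$. For every fixed list of candidates, $\limsup_n\mathcal E(\hat\psi)\le(\kappa_D/\kappa)\log(K/\kappa_D)$.*
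2. *There is a list for which every estimator, at every $n$, has $\mathcal E(\hat\psi)\ge(\kappa_D/\kappa)\log\lfloor1/(2\kappa_D)\rfloor$ in some model with these shares.*

A small share of defiers therefore costs $(\kappa_D/\kappa)\{\log(1/\kappa_D)+O(1)\}$ in the worst case.

## 5 Illustrations

We take the propensity as known in these examples.

**One-sided non-compliance.** In the 401(k) design of [1, 13], ineligible workers cannot participate. For the treated outcome we then have $A=0$, and the rate is $\ell$. For the untreated outcome the never-takers must be subtracted, and the rate can be as slow as $\sqrt\ell$.

**Gaussian outcomes.** Let compliers have outcome law $\mathcal N(0,1)$ and always-takers $\mathcal N(0,s^2)$, with no covariates. If $s\le1$, then $H$ vanishes near zero and $r\asymp\ell$. If $s>1$, put $B_h=\{hA>\kappa\psi\}$. The Gaussian tail gives $A(B_h)=h^{1/(s^2-1)+o(1)}$, and $\frac h2A(B_{h/2})\le H(h)\le hA(B_h)$. Hence

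$$r=\ell^{\,s^2/(2s^2-1)+o(1)}.$$

Every exponent between $1/2$ and $1$ occurs.

**Smooth densities.** The densities in a Hölder ball of order $s$ on $[0,1]^d$ have a sup-norm $\gamma$-net $\{f_j\}$ of densities with $\log M=O(\gamma^{-d/s})$ [15]. Take $g_j=(f_j+\gamma)/(1+\gamma)$. If $\psi$ is in the ball, then $\psi\le(1+\gamma)g_j$ for some $j$, so $\min_j\mathrm{KL}(\psi,g_j)\le\gamma$. With $\gamma=n^{-s/(2s+d)}$, Corollary 1 gives $\mathbb E\,\mathrm{KL}(\psi,\hat\psi)=O(n^{-s/(2s+d)})$.

For $s=2$, this is the rate stated in [13, Cor. 3]. That statement concerns a kernel estimate that can be negative, and it assumes a finite weight function involving the estimate. Here the bound is unconditional, and the non-compliers need not have densities.

## 6 Conclusion

We determined the cost of choosing among LTE densities in KL divergence. The overlap profile gives the minimax rate, the adaptive ALTE attains it, and the constant in the slowest regime is explicit (Thms. 2, 3). This constant survives nuisance estimation (Cor. 2). Our bounds are in expectation, and the tuning that gives the exact constant uses $\sigma_0$. We proved optimality of the rates faster than $\sqrt\ell$ only for a known propensity.

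# Appendix

## A Proofs

### A.1 Proofs for Sec. 3

**Proof of Lemma 1.** The sum $\langle\max(\rho^a,e^{-a\tau})\rangle$ is continuous and nonincreasing in $\tau$, and it is at least $1$ at $\tau=0$. It is at most $1$ when $e^{-a\tau}=1-a$, because $\max(\rho^a,1-a)\le1-a+a\rho$. So $\tau$ exists and is measurable in $y$, with $e^{a\tau}\le1/(1-a)$ and $\tau\le1/(1-a)\le4/3$. Consequently $\langle e^{|\phi|}\rangle\le e^{4/3}+\langle\rho\rangle\le5$.

Write $e^{\beta t}=1+\beta t+\frac{\beta^2}2\chi_\beta(t)$, where $\chi_\beta(t)=2t^2\int_0^1(1-s)e^{s\beta t}ds$. Since $\langle e^{a\phi}\rangle=1$, we have $V=\langle\chi_a(\phi)\rangle\ge0$. For $t\ge-\tau$ and $|\beta|\le a$, comparing integrands gives

$$\chi_\beta(t)\le e^{2a\tau}\chi_a(t),\qquad t^2\le e^{a\tau}\chi_a(t).$$

Averaging proves items 2 and 3.

For item 1, let $u=\phi+\tau\ge0$, with mean $m$ and variance $s^2\le\langle\phi^2\rangle$ under $\lambda$. If $m=0$, then $\tau=0$ and $V=0$. Otherwise, note that $\phi_j=\log\rho_j$ wherever $u_j>0$. Jensen's inequality for the probabilities $\lambda_ju_j/m$ gives

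$$\langle u\phi\rangle=\Big\langle u\log\frac{m\rho}u\Big\rangle+\Big\langle u\log\frac um\Big\rangle\le0+m\log\Big(1+\frac{s^2}{m^2}\Big)\le c_*s\le\frac{c_*^2+\langle\phi^2\rangle}2.$$

The left side equals $\langle\phi^2\rangle-\tau aV/2$. Thus $\langle\phi^2\rangle\le c_*^2+\frac43aV$.

Next, $\chi_a(t)\le t^2$ for $t\le0$. For $t>0$, we have $\chi_a(t)-t^2\le\frac a3t^3e^{t/4}\le1.07ae^t$. Since $\langle\rho\rangle=1$, it follows that

$$V\le c_*^2+\tfrac43aV+1.07a.$$

As $c_*^2<0.648$ and $a\le1/4$, this gives first $V<1.4$ and then $V\le c_*^2+3a$. ∎

**Lemma A.1 (One step).** *Let $0<\eta\le a\underline\pi/4$, and suppose $S\le A+\kappa\psi/\underline\pi$. For any fixed $\lambda$,*

$$\tfrac12\big\{\eta(1-a)^{-2}S-a\kappa\psi\big\}[V]\le N(\eta,a).\tag{A.1}$$

*Under Assumption 1, it follows that $\mathbb E\langle e^{\eta\omega\phi(Y)}\rangle\le1+\eta N(\eta,a)$.*

*Proof.* We have $\eta/\underline\pi\le a/4$ and $(1-a)^2\ge1/2$. So the measure in braces is at most $\frac{a}{4(1-a)^2}\{(4\eta/a)A-\kappa\psi\}$. Also,

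$$0\le\frac V{(1-a)^2}\le\frac{c_*^2+3a}{(1-a)^2}\le c_*^2+8a.$$

The last inequality holds at $a=0$ and $a=1/4$, and hence in between by convexity. This proves (A.1). For the second claim, apply Lemma 1(2) with $\beta=\eta\omega$ and take expectations using (1). ∎

**Proof of Theorem 1.** We have $-4/3\le\phi_{i,j}\le\log(1/\lambda_{i,j})$. By induction on $i$, all scores are bounded by deterministic constants, so the expectations below exist. The same is true of the adaptive and DML versions.

Let $j$ index the best candidate. Convexity of KL and the inequality $\log\rho\le\phi$ give

$$\mathcal E(\hat\psi)\le\frac1n\sum_i\mathbb E\,\psi[\log\rho_{i,j}]\le\frac1n\sum_i\mathbb E\,\psi[\phi_{i,j}].\tag{A.2}$$

The function $\phi_i$ depends only on earlier observations. By (1), the right side equals $\mathbb EG_{n,j}/(n\kappa)$.

Let $\Gamma_i=\sum_k\lambda_{i,k}e^{\eta\omega_i\phi_{i,k}(Y_i)}$. Then $\prod_i\Gamma_i=M^{-1}\sum_ke^{\eta G_{n,k}}$, so $\eta G_{n,j}\le\log M+\sum_i\log\Gamma_i$. Lemma A.1 gives $\mathbb E\log\Gamma_i\le\eta N(\eta,a)$, which completes the proof. ∎

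**Proof of Corollary 1.** Since $H(h)\le\sigma^2h$, we have $N\le\eta c_*^2\sigma^2/2+16\eta^2\sigma^2/\underline\pi$. Use $\eta\sigma\le\sqrt{2\ell}/c_*$ and $\ell/\eta=c_*\sigma\sqrt{\ell/2}+16\ell/\underline\pi$. Finally, $16+32/c_*^2<66$. ∎

**Proof of Theorem 2.** The function $\Phi_i(\eta)=\eta^{-1}\log(M^{-1}\sum_ke^{\eta G_{i,k}})$ is nondecreasing in $\eta$, and the rates $\eta_i$ are nonincreasing. Since $D_i-D_{i-1}=\Phi_i(\eta_i)-\Phi_{i-1}(\eta_i)$, summing gives

$$D_n\ge\Phi_n(\eta_n)\ge G_{n,j}-(\log M)/\eta_n.$$

Fix any $\eta\le\underline\pi/16$. Put $N=N(\eta,1/4)$ and $D^*=\max\{(\log M)/\eta,\ \max_iD_i\}$. By the definition of $\eta_n$, we have $G_{n,j}\le2D^*$.

Each increment of $D$ is at most $1/\eta$. Indeed, it is nonpositive when $\omega_i\ge0$ by Lemma 1(2), and it is at most $4/(3\underline\pi)$ otherwise. Let $T$ be the first $i$ with $D_i\ge(\log M)/\eta$. If there is none, then $D^*=(\log M)/\eta$. Otherwise $D_T\le(\log M+1)/\eta$, and $\eta_i\le\eta$ for $i>T$. For such $i$, Jensen's inequality gives

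$$e^{\eta(D_i-D_{i-1})}\le\sum_k\lambda_{i,k}e^{\eta\omega_i\phi_{i,k}(Y_i)}.$$

By Lemma A.1, the process $\exp\{\eta(D_i-D_T)-\eta N(i-T)\}$, $i\ge T$, is a nonnegative supermartingale started at $1$. Its maximum exceeds $e^s$ with probability at most $e^{-s}$, so the logarithm of its maximum has mean at most $1$. Hence $\mathbb ED^*\le(\log M+2)/\eta+nN$.

Now $\log M+2\le4\log M$ and $N\le H(16\eta)/12$. Taking $\eta=\underline\pi h/16$ with $h\le1$ and applying (A.2), we obtain $\kappa\mathcal E\le128\ell/(\underline\pi h)+H(h)/6$. Take the infimum over $h$. ∎

**Proof of Theorem 3.**

*Upper bounds.* The upper bound in item 1 is Theorem 2. For item 2, use Theorem 1 with $\eta=k\sqrt\ell$ and $a=\sqrt\eta$. Uniformly over $\mathcal P$,

$$\mathcal E\le\kappa^{-1}\sqrt\ell\,\{1/k+kc_*^2\sigma_0^2/2+o(1)\}.$$

Take the infimum over $k>0$.

*Construction.* Keep the law of $(W,Z,X_0,X_1)$ under $P$. Redraw $Y_1$ independently of $W$, from $\psi$ for compliers and from $A/\sigma^2$ for always-takers. Let $Y_0$ be independent noise. This leaves $\kappa$, $\psi$ and $A$ unchanged, so we may assume that $P$ has this form. The measures $\theta_z(\cdot\mid w)$, $s_w\equiv\sum_z\theta_z/\pi_z$ and $S=\mathbb Es_W$ are now nonnegative combinations of $\psi$ and $A$.

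Fix a set $B$ with $S(B)>0$, a number $p\in(0,1)$, and $0<t\le p\underline\pi/2$. Put $q=1/p-1$. By Lyapunov's convexity theorem, a nonatomic vector measure can be divided in any prescribed proportions. So there are sets $E_1,\dots,E_M\subset B$ that are independent, each of probability $p$, under the normalized restriction to $B$ of any of these combinations. Let $u_j=\mathbb 1_{E_j}/p$ and $u_0=\mathbb 1_B$.

Define $P_j$, for $0\le j\le M$, by modifying the joint measure of $(W,X_0,X_1,Y_1)$:

- in stratum $w$, add $tu_js_w$ to the outcome measure of the compliers;
- multiply the outcome measure of the always-takers by $1-tu_j/\pi_0$;
- divide the joint measure by its total mass $\Lambda=1+t\,\mathbb E[\theta_1(B\mid W)/\pi_1]$.

The instrument is still drawn from $\pi$, and $Y_0$ is still independent noise. We have $1\le\Lambda\le1+tS(B)$. Hence $\kappa_j=(\kappa+tS(B))/\Lambda\ge\kappa$. Also $A_j\le A/\Lambda$ and $\kappa_j\psi_j\ge\kappa\psi/\Lambda$. Therefore $P_j\in\mathcal P$, and

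$$\psi_j=\frac{\kappa\psi+tu_jS}{\kappa+tS(B)}.$$

On $\{X=0\}$, the observed law does not depend on $j$. On $\{X=1\}$, its density relative to $P$ is $(1+t\omega u_j(Y))/\Lambda$. So $\zeta_j\equiv dP_j/dP_0-1$ satisfies

$$\zeta_j=\frac{t\omega(u_j-u_0)}{1+t\omega u_0},\qquad|\zeta_j|\le\frac{2t}{p\underline\pi},\qquad\mathbb E_0\zeta_j^2\le\frac{t^2qS(B)}{1-t/\underline\pi}.\tag{A.3}$$

Take the candidates $g_j=\psi_j$, and draw $J$ uniformly from $\{1,\dots,M\}$. Let $v_j$ be the posterior probabilities, and put

$$\bar u=\sum_jv_ju_j,\qquad\bar\psi=\sum_jv_j\psi_j,\qquad\varpi=\mathbb Ev_J=\mathbb E\sum_jv_j^2.$$

The posterior mean minimizes the Bayes KL risk, so $\mathcal E^*_{n,M}\ge\mathbb E\,\mathrm{KL}(\psi_J,\bar\psi)$. Independence of the sets gives

$$\mathbb E\,S[(\bar u-u_0)^2]=qS(B)\varpi,\qquad\mathbb E\,S[(u_J-\bar u)^2]=qS(B)(1-\varpi).\tag{A.4}$$

With $L_j=dP_j^n/dP_0^n$, we also have $\varpi=M^{-1}\sum_j\mathbb E_0[L_jv_j]$.

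*Lower bound in item 1.* If $H(1)\ge\ell$, choose $h\le1$ with $hH(h)=\ell$, and put $B'=\{hA>\kappa\psi\}$. Otherwise put $h=1$ and $B'=\mathbb R^d$. In both cases, monotonicity of $H$ gives $\ell/h\le r\le2\ell/h$, and (1) gives $\kappa\psi\le hS$ on $B'$.

Moreover $S(B')\ge\ell/h^2$. In the first case this follows from $A(B')\ge H(h)/h$. In the second it follows from $S(B')\ge\kappa\ge r\ge\ell$. Choose $B\subset B'$ with $S(B)=\ell/h^2$, and set $p=1/2$ and $t=\underline\pi h/4$.

By (A.3), $n\mathbb E_0\zeta_j^2\le\frac12\log M$, so $\mathbb E_0L_j^2\le M^{1/2}$. The Cauchy–Schwarz inequality gives

$$\varpi\le M^{-3/4}\sum_j(\mathbb E_0v_j)^{1/2}\le M^{-1/4}\le2^{-1/4}.$$

On $B$, both $\psi_J$ and $\bar\psi$ are at most $2hS/(\kappa+tS(B))$. Also $tS(B)\le r\le\kappa$. Use the inequality $x\log(x/y)-x+y\ge(x-y)^2/(2\max\{x,y\})$ together with (A.4):

$$\mathbb E\,\mathrm{KL}(\psi_J,\bar\psi)\ge\frac{t^2S(B)(1-\varpi)}{8h\kappa}\ge\frac{\underline\pi^2(1-2^{-1/4})\,r}{256\,\kappa}\ge\frac{\underline\pi^2r}{2000\,\kappa}.$$

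*Lower bound in item 2.* We may assume $\sigma_0>0$. Take $B=\{\psi=0\}$, so that $S(B)=\sigma_0^2$. Choose $q$ with $\log(1+q)/\sqrt q=c_*$. Fix $\varepsilon\in(0,1)$, and set $t^2=2(1-\varepsilon)\ell/(q\sigma_0^2)$. Then $t\to0$.

Under $P_j$, the variable $\log(1+\zeta_j)$ has mean $\frac12\mathbb E_0\zeta_j^2\,(1+O(t))$ and variance $O(\mathbb E_0\zeta_j^2)$. By (A.3), $\log L_j$ has mean at most $(1-\varepsilon+o(1))\log M$ and variance $O(\log M)$. Chebyshev's inequality yields

$$\varpi\le\max_jP_j^n\big(L_j>M^{1-\varepsilon/2}\big)+M^{-\varepsilon/2}\to0.$$

Let $\bar S$ be $S$ restricted to $B$ and normalized. Jensen's inequality and (A.4) give

$$\mathbb E\bar S[\bar u\log\bar u]\le\mathbb E\log\bar S[\bar u^2]\le\log(1+q\varpi)\to0.$$

The densities $\psi_J$ and $\bar\psi$ agree off $B$. Therefore

$$\mathbb E\,\mathrm{KL}(\psi_J,\bar\psi)=\frac{t\sigma_0^2}{\kappa+t\sigma_0^2}\big\{\log(1+q)-\mathbb E\bar S[\bar u\log\bar u]\big\}=(c_*+o(1))\frac{\sigma_0}\kappa\sqrt{2(1-\varepsilon)\ell}.$$

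Let $\varepsilon\downarrow0$. ∎

**Proof of Theorem 4.** Adding a multiple of $t-1$ to $f$ leaves $D_f$ unchanged. So we may assume $f'(1)=0$, and hence $f\ge0$. Put $F(p,q)=qf(p/q)$, extended by limits, and $k(t)=tf'(t)-f(t)$. Then $\partial_qF=-k(p/q)$, $k(1)=0$ and $k'(t)=tf''(t)$.

Since $D_f$ is not a multiple of KL, the function $k$ is not affine. Hence some positive two-valued variable $U$ has $\mathbb EU=1$ and $\mathbb Ek(U)\ne0$. Otherwise $k(v)/(v-1)$ would take one common value for all $v<1$ and all $v>1$.

Define $\bar F(y,q)=F(1,q)$ for $y\le1/2$, and $\bar F(y,q)=\mathbb EF(U,q)$ for $y>1/2$. Put $\bar D(g)=\int_0^1\bar F(y,g(y))\,dy$. Let $g_1=1$, and let $g_2$ equal $1-\xi$ on the left half and $1+\xi$ on the right half. The derivative of $\bar D(g_2)$ at $\xi=0$ is $-\mathbb Ek(U)/2\ne0$. So we can fix $\xi$ with $2\gamma\equiv\bar D(g_1)-\bar D(g_2)>0$.

There is a constant $L$ such that

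$$\bar F(y,q)+LF(1,q)\ge\bar F(y,1)-\gamma\qquad\text{for all }y\text{ and all }q\ge0.\tag{A.5}$$

This holds near $q=1$ by continuity. Elsewhere, $F(1,q)$ is bounded away from zero and $\bar F\ge0$.

Construct a random density $\psi^*$ that equals $1$ on the left half. Divide the right half into $m$ equal blocks. On each block, place a step function whose value distribution is that of $U$, shifted cyclically by an independent uniform amount. Every realization satisfies $D_f(\psi^*,g_2)=\bar D(g_2)$.

Let $\Omega$ be the event that no two of the $n$ draws share a block. On $\Omega$, the marginal density of a sample from $\psi^*$ is $1$. Given the sample, the shifts of the unvisited blocks remain uniform. Let $O$ be $[0,1]$ without the visited blocks. By nonnegativity of $F$ and (A.5),

$$\mathbb ED_f(\psi^*,\hat\psi)+L\,\mathbb E_{g_1}D_f(g_1,\hat\psi)\ge\mathbb E_{g_1}\Big[\mathbb 1_\Omega\int_O\{\bar F(y,1)-\gamma\}\,dy\Big].$$

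As $m\to\infty$, the right side tends to $\bar D(g_1)-\gamma=\bar D(g_2)+\gamma$. If $e$ is the worst-case excess risk, the left side is at most $\bar D(g_2)+(1+L)e$. Hence $e\ge\gamma/(1+L)$. IV data can be simulated from $n$ draws of $\psi$ when the rest of the model is fixed, so the bound also applies to them. ∎

### A.2 Proofs for Sec. 4

**Proof of Theorem 5.** With defiers, $\theta_1-\theta_0$ is the complier outcome measure minus the defier outcome measure. Thus $S\le A+\kappa\psi/\underline\pi$ still holds, and so does (A.1).

*The bias.* Let $b=\mathbb E\nu-\kappa\psi$ and $Q=\mathbb E\mu$. Conditioning on $(W,Z)$ gives

$$b=-P(Y_1\in\cdot\,,\text{defier})+\sum_z(2z-1)\,\mathbb E\Big[\Big(\frac{\pi_z}{\hat\pi_z}-1\Big)(\theta_z-\hat\theta_z)\Big].$$

So $\|b\|_1\le\kappa_D+R_2$. From the definitions, $\|\nu\|_1\le2/\underline\pi$, $|\nu|\le3\mu/\underline\pi$ and $\kappa\psi\le\mathbb E\theta_1\le3Q/\underline\pi$. Hence $|b|=uQ$ for a function $u$ with $0\le u\le6/\underline\pi$.

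We now fix a step, condition on the past, and drop the index $i$.

*The normalizer.* For any nonzero signed measure $m$, Jensen's inequality and Lemma 1(3) give

$$\big\langle\exp(|m[\phi]|/\|m\|_1)\big\rangle\le5.\tag{A.6}$$

Since $\eta\|\nu\|_1\le a/2$, Hölder's inequality gives $\langle e^{\eta\nu[\phi]}\rho(y)^{1-a}\rangle\le5^a\le2$ for every $y$. Apply $e^v\le1+v+v^2/2+|v|^3e^{|v|}/6$ and (A.6). The normalizer $\Gamma$ of the update then satisfies

$$\Gamma-1\le-\frac{\eta a}2\nu[V]+\frac{\eta^2}2\langle\nu[\phi]^2\rangle+K\eta^3+2\eta\epsilon.$$

Let $\nu^0$ be $\nu$ evaluated at the true nuisances. Then $\mathbb E\|\nu-\nu^0\|_1\le KR_1$. By (A.6) and the Cauchy–Schwarz inequality,

$$\mathbb E\langle\nu[\phi]^2\rangle\le\mathbb E\langle\nu^0[\phi]^2\rangle+KR_1.$$

For bounded $f$,

$$\mathbb E\nu^0[f]^2=\mathbb E\Big[\sum_z\frac{\theta_z[f^2]-\theta_z[f]^2}{\pi_z}+(\theta_1[f]-\theta_0[f])^2\Big]\le S[f^2],$$

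because $(m_1-m_0)^2\le m_1^2/\pi_1+m_0^2/\pi_0$. Now use $\langle\phi^2\rangle\le V/(1-a)^2$, the bound $aV/2\le1$, and (A.1). We obtain

$$\mathbb E\log\Gamma\le\eta\big\{N(\eta,a)+\|b\|_1+K\eta(\eta+R_1)+2\epsilon\big\}.\tag{A.7}$$

*The best candidate.* By Jensen's inequality, the logarithm of its unnormalized update factor has mean at least

$$\eta\kappa\psi[\phi_j]+\eta b[\phi_j]+Q[\log(1+\eta\epsilon\rho_j^{1-a})].\tag{A.8}$$

For $s\in(0,1]$ and $v>0$, concavity gives $\log(1+v)\ge\log(1-s+s\cdot v/s)\ge s\log(v/s)$. Apply this where $\rho_j>1$ and $u>0$, with $v=\eta\epsilon\rho_j^{1-a}$ and $s=\eta u/(1-a)\le1/2$. It follows that, everywhere,

$$\eta u\log_+\rho_j\le\log(1+\eta\epsilon\rho_j^{1-a})+\frac{\eta u}{1-a}\log\frac8{\underline\pi\epsilon}.$$

Integrate against $Q$, and use $|\phi_j|\le4/3+\log_+\rho_j$. Then (A.8) is at least

$$\eta\kappa\psi[\phi_j]-\frac{\eta\|b\|_1}{1-a}\log\frac K\epsilon.$$

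Finally, $\log(\lambda_{n+1,j}/\lambda_{1,j})\le\log M$. Sum the last bound and (A.7) over the $n$ steps, and apply (A.2). ∎

**Proof of Corollary 2.** With these choices, $\ell/\eta+N=\sqrt\ell\,\{1/k+kc_*^2\sigma_0^2/2+o(1)\}$. The other terms in Theorem 5 are $O(\sqrt\ell)$ in the first case and $o(\sqrt\ell)$ in the second. ∎

**Proof of Corollary 3.** Item 1 follows from Theorem 5 with $R_2=0$.

For item 2, let $M=\lfloor1/(2\kappa_D)\rfloor$, and take disjoint cubes $E_0,\dots,E_M$. There are no covariates, and $Y_0$ is independent noise. In model $j\ge1$, distribute $Y_1$ uniformly within cubes as follows:

- compliers have mass $\kappa_D$ on $E_j$ and mass $\kappa-\kappa_D$ on $E_0$;
- defiers have mass $\kappa_D$ on $E_j$;
- always-takers have mass $\kappa_D$ on each $E_k$ with $k\notin\{0,j\}$.

The remaining units are never-takers. Neither $\theta_0$ nor $\theta_1$ depends on $j$, so all $M$ models have the same observed law. Take their complier densities as the candidates. Their average KL divergence to a common density is minimized by their average, where it equals $(\kappa_D/\kappa)\log M$. ∎
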